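# EXPOSURE LAWS FOR BOUNDED-MEMORY LEARNERS THAT TRAIN ON WHAT THEY HANDLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that trains only on the queries routed to it can lose a skill for lack of exposure. An exposure floor counters this by sending it a fraction δ of the queries that would be deferred. We determine what a floor achieves for a student that is refit on a fixed window of correctly labeled examples from a realizable VC class. Apart from the floor, the student keeps exactly the queries whose labels those examples determine. With $n$ queries per round, its long-run error, in the worst case over consistent models and query distributions (unrelated traffic allowed), is of order $\min\{1,\Lambda/n\}$, where $\Lambda$ is one of

$$\log\tfrac1\delta,\qquad \delta^{-\frac r{r+1}},\qquad \delta^{-\frac r{r+1}}\log^{\frac1{r+1}}\tfrac1\delta\quad(r=1,2,\dots),\qquad \tfrac1\delta .$$

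Every rate occurs, and a combinatorial criterion identifies it. We also determine the error at every horizon, from both practiced and untrained starts. Optimal scheduling of the same average floor reduces the list to $\log(1/\delta)$, $\delta^{-1/2}$ and $1/\delta$. These results are tight up to constants when the star number is finite, and up to a factor $\log n$ otherwise. For homogeneous halfspaces under Gaussian traffic in fixed dimension $d\ge2$, with $n\ge1/\delta$, the long-run error is $\Theta(\delta^{-d/(d+2)}/n)$.

## 1 INTRODUCTION

A learning-to-defer system sends each query either to a student model or to a fallback (Madras et al., 2018; Mozannar & Sontag, 2020). If the student is retrained on the queries it answers, each routing decision selects the data behind later ones. *Learning to Defer When Routing Changes Competence* (Anonymous, 2027) shows that this loop can erase skills, both in language-model cascades and in image classifiers refit on a memory window. It analyzes exposure floors through a postulated scalar law of learning and decay. It leaves open how much exposure an actual learning rule needs, and how that exposure should be scheduled.

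For example, take a student learning a threshold on the line. It is certain only outside the gap between its closest positive and negative examples. If it trains only where it is certain, the gap widens by about $1/n$ per round as old examples expire. A floor places an example in a gap of mass $x$ about once every $1/(\delta nx)$ rounds, and that example closes a constant fraction of the gap. The two effects balance at $x\approx1/(n\sqrt\delta)$. The forced examples alone would give $1/(n\delta)$. The improvement arises because a forced example enlarges the kept region, which supplies its replacements after it expires.

We solve this problem for every realizable VC class under bounded-memory refitting. The router keeps the queries on which the student is certain. This is the highest bar that a fallback upgrade can impose, so the upper bounds also hold under every sequence of upgrades and rollbacks (Section 3.1).

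**Contributions.** (i) **A classification of exposure laws.** Two integers and one bit, defined from the class and the target, determine the worst-case error jointly in the traffic, the floor and the horizon (Theorem 1). The bounds match up to constants for finite star number, and up to $\log n$ in general.

(ii) **The optimal schedule.** Periodic schedules are optimal among all adaptive schedules with the same average floor, to the same precision (Theorem 2). Pulses replace every exponent $r/(r+1)$ with $r\ge1$ by $1/2$, and they remove the recovery delay.

(iii) **Sharp laws for two standard students.** Halfspaces under well-spread traffic have exponent $d/(d+2)$ (Theorem 3). In a streaming version of the model, linear students obey an exact identity that is the same for every finitely supported, spanning query distribution (Theorem 4).

## 2 RELATED WORK

**Routing that changes competence.** Anonymous (2027) derives a critical dose and a recovery time from the scalar law. Huang & Vishnoi (2026) study coupled differential equations for human skill and delegation. Performative prediction treats deployments that alter the data (Perdomo et al., 2020; Brown et al., 2022). Here learning and forgetting are consequences of the hypothesis class and the training window.

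**Reliable selective prediction.** Keeping exactly the queries on which all consistent hypotheses agree is the rule of Rivest & Sloan (1988) and El-Yaniv & Wiener (2010). On $n$ independent examples its deferral rate is $O(s/n)$, where $s$ is the star number (Hanneke & Yang, 2015; Hanneke, 2016). Applied to the forced examples, this gives $O(s/(n\delta))$, the best earlier guarantee we know for the closed loop. Our dimensions interpolate between the sequences defining the eluder dimension and those defining the star number (Russo & Van Roy, 2013; Li et al., 2022).

**Limited data retention.** Immorlica et al. (2024) show that a learner whose examples expire can preserve information by choosing which new examples to retain. They design the selection, for mean estimation and regression, after seeing complete batches. In our setting the router selects before any label is seen.

**Proof techniques.** We use sample compression (Littlestone & Warmuth, 1986), double sampling (Blumer et al., 1989) and exponential drift (Hajek, 1982). Lemma 7 is in the spirit of stable regularity, where excluding long ladders produces well-behaved subsets (Malliaris & Shelah, 2014). The erosion speed in Theorem 3 is that of convex hull peeling (Dalal, 2004; Calder & Smart, 2020), and our mean-width estimate is a uniform variant of Schneider's (1987).

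## 3 MEMORY, ROUTING, AND GENERALIZATION

### 3.1 THE CLOSED LOOP

Fix a class $\mathcal H$ of at least two functions on $\mathcal X$ and a target $h^*\in\mathcal H$. The *error regions* are the sets $\{x:h(x)\ne h^*(x)\}$ for $h\in\mathcal H$. We assume that they have finite VC dimension. We also assume that some *neutral point* lies in no error region. It represents traffic from unrelated skills, can always be adjoined, and is used only in lower bounds. As usual, sets, suprema and selections are assumed measurable. This is automatic for countably supported distributions.

The *closure* of $S\subseteq\mathcal X$ is the set of points whose labels are determined by the labels of $S$:

$$\mathrm{cl}(S)=\mathcal X\setminus\bigcup\{E:\ E\text{ an error region},\ E\cap S=\emptyset\}.$$

This operator is monotone and idempotent, and $S\subseteq\mathrm{cl}(S)$. For a query distribution $P$, the error of the worst consistent student and the deferral rate before the floor are

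$$\mathrm{err}(S)=\sup\{P(E):\ E\text{ an error region},\ E\cap S=\emptyset\},\qquad \mathrm{def}(S)=1-P(\mathrm{cl}(S)).$$

Both decrease as $S$ grows, and $\mathrm{err}\le\mathrm{def}$.

Each round brings a Poisson($n$) number of independent queries from $P$. The floor *flags* each query independently with probability $\delta$. With a window of $W$ rounds, the handled set and the memory are

$$S_t=\{\text{queries of round }t\text{ that are flagged or lie in }\mathrm{cl}(M_{t-1})\},\qquad M_t=S_{t-W+1}\cup\dots\cup S_t. \tag{1}$$

Handled queries receive their correct labels. A *novice* has $S_t=\emptyset$ for $t\le0$. A *practiced* student has a full batch of queries as $S_t$ for each $t\le0$.

**Monotonicity.** By induction on $t$, deleting queries, removing flags, shortening the window or shrinking the initial sets can only shrink every $S_t$.

The same induction covers other routers. A cost-sensitive router keeps $x$ when its confidence reaches a bar $\theta\le1$ set by the fallback. If its confidence equals one on $\mathrm{cl}(M_{t-1})$, its memory contains that of (1), however the bar moves. If its confidence is below one elsewhere and $\theta=1$, it is exactly (1).

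### 3.2 THREE COMBINATORIAL PARAMETERS

Consider a sequence $x_1,\dots,x_N$ inside a single error region, with repetitions allowed. In each definition below, the condition must hold for every $i$ and every set $F$ of fewer than $j$ terms at other positions.

- The sequence is **$j$-independent** if $x_i\notin\mathrm{cl}(F)$.
- The sequence is a **$j$-ladder** if $x_i\notin\mathrm{cl}(\{x_1,\dots,x_{i-1}\}\cup F)$.

A 1-ladder is an eluder sequence. In a $j$-ladder, each point stays undetermined even with help from $j-1$ later points. Define:

- $r$, the supremum of those $j\ge0$ that admit arbitrarily long $j$-ladders;
- $g$, the supremum of those $j$ that admit arbitrarily long $j$-independent sequences;
- for finite $r$, a bit $\epsilon$, equal to 1 exactly when there are arbitrarily long $r$-ladders that are also $(r+1)$-independent.

Informally, $r$ simultaneous examples can reverse the erosion of a skill, and $g$ can start it from nothing. The bit records whether an eroding skill can be harder to restart than to repair. Constant sequences are 1-independent 0-ladders. Hence $g\ge\max\{r,1\}$, and $r=0$ implies $\epsilon=1$.

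A *star* is a finite set with no point in the closure of the others. The *star number* $s$ is the supremum of the sizes of stars. A star inside an error region is a $j$-ladder for all $j$, and any $j$ terms of a $j$-independent sequence form a star. So $r$ and $g$ are both finite if stars inside error regions have bounded size, and both infinite otherwise.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $(\mathcal H,h^*,W)$, unless stated otherwise.

## 4 RESULT 1: EXPOSURE LAWS FORM A DISCRETE HIERARCHY

For finite $r$, put $k=\delta^{-r/(r+1)}$ and

$$\Lambda=k\log^{\epsilon/(r+1)}\frac1\delta,\qquad K_{\rm nov}=\Lambda+\frac1{\delta\,T^{1/g}},\qquad K_{\rm prac}=\min\Big\{\Lambda,\ T,\ k\log^{1/(r+1)}\Big(2+\frac Tk\Big)\Big\}.$$

For $r=\infty$, set all three equal to $1/\delta$.

**Theorem 1 (Retention and recovery).** *In the model of Section 3.1, let $\delta\in(0,1/2]$, $n\ge1$ and $T\ge W$. Let $K=K_{\rm nov}$ for a novice and $K=K_{\rm prac}$ for a practiced student. Then*

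$$c\min\Big\{1,\frac Kn\Big\}\ \le\ \sup_P\mathbb E\,\mathrm{err}(M_T)\ \le\ C\,\frac{K\log(2n)}n .$$

*If $s<\infty$, then $\sup_P\mathbb E\,\mathrm{err}(M_T)\asymp\sup_P\mathbb E\,\mathrm{def}(M_T)\asymp\min\{1,K/n\}$.*

Appendices A and B give the proof. Both values of $K$ tend to $\Lambda$ as $T\to\infty$. Table 1 shows that every value of $\Lambda$ occurs.

| Class | $r$ | $\epsilon$ | $g$ | $\Lambda$ |
|---|---|---|---|---|
| Linear functions on $\mathbb R^d$ | 0 | 1 | $d$ | $\log(1/\delta)$ |
| Thresholds | 1 | 0 | 1 | $\delta^{-1/2}$ |
| Boxes in a cube, with the whole cube as target | 1 | 1 | 2 | $(\delta^{-1}\log(1/\delta))^{1/2}$ |
| Thresholds with $j-1$ exceptions, zero target | $j$ | 0 | $j$ | $\delta^{-j/(j+1)}$ |
| The same, plus complements of at most $j$ points | $j$ | 1 | $j+1$ | $(\delta^{-j}\log(1/\delta))^{1/(j+1)}$ |
| Homogeneous halfspaces, $d\ge3$ | ∞ | – | ∞ | $1/\delta$ |

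Table 1: **Examples**, verified in Appendix E. All but the last have finite star number.

**Training history matters for polynomially many rounds.** With finite star number, a novice's factor $K_{\rm nov}$ reaches its long-run order after about $(\delta\Lambda)^{-g}$ rounds. For a linear student with $\log(1/\delta)\ll n\ll1/\delta$, the practiced start has small expected error at every horizon. On worst-case traffic, a novice with the same floor has constant error for order $(\delta n)^{-d}$ rounds. The two equilibria of the scalar model appear here as long-lived states.

## 5 RESULT 2: PULSED EXPOSURE COLLAPSES THE HIERARCHY

A *schedule* chooses a floor $\delta_t\in[0,1]$ before each round. It may use the entire past, $P$ and $h^*$. It has *budget* $\delta$ if $\limsup_T T^{-1}\sum_{t\le T}\mathbb E\delta_t\le\delta$. Define $\Lambda^*$ and a periodic schedule, with its first pulse in round 1, as follows.

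| Case | $\Lambda^*$ | Schedule |
|---|---|---|
| $r=0$ | $\log(1/\delta)$ | floor $1$ once every $\lceil1/\delta\rceil$ rounds, otherwise $0$ |
| $1\le r<\infty$ | $\delta^{-1/2}$ | floor $\sqrt\delta$ once every $\lceil\delta^{-1/2}\rceil$ rounds, otherwise $0$ |
| $r=\infty$ | $1/\delta$ | floor $\delta$ in every round |

**Theorem 2 (Optimal schedule).** *In the model of Section 3.1, let $\delta\in(0,1/2]$ and $n\ge1$, with either start.*

*(a) The periodic schedule gives $\mathbb E\,\mathrm{err}(M_T)\le C\Lambda^*\log(2n)/n$ for all $P$ and all $T\ge1$. If $s<\infty$, it gives $\mathbb E\,\mathrm{def}(M_T)\le C\Lambda^*/n$.*

*(b) There is a distribution $P$ on which every schedule of budget $\delta$ has*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\mathrm{err}(M_t)\ge c\min\{1,\Lambda^*/n\}.$$

The proof is in Appendix C. When $r\ge2$, a constant floor can waste most forced examples, because each expires before its companions arrive. A pulse delivers them together. The schedule needs neither the value of a finite positive $r$ nor the values of $g$ and $\epsilon$.

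## 6 RESULT 3: HALFSPACES AND LINEAR STUDENTS HAVE SHARP LAWS

On worst-case traffic, halfspaces in dimension at least three pay the full factor $1/\delta$. Well-spread traffic, such as a standard Gaussian, lowers the exponent.

**Theorem 3 (Halfspaces).** *Let $\mathcal H=\{x\mapsto\mathrm{sign}\langle w,x\rangle:w\ne0\}$ on $\mathbb R^d$, with $d\ge2$ and $\mathrm{sign}\,0=0$. Suppose that $x/|x|$ has a density on the sphere bounded above and below by positive constants. For a constant floor $\delta\in(0,1/2]$, $n\ge1/\delta$ and either start,*

$$\lim_{T\to\infty}\mathbb E\,\mathrm{err}(M_T)\ \asymp\ \lim_{T\to\infty}\mathbb E\,\mathrm{def}(M_T)\ \asymp\ \frac1{n\,\delta^{d/(d+2)}}.$$

*The constants depend only on $d$, $W$ and the density bounds.*

For linear students an exact answer is available in a *streaming version* of (1). Queries arrive in continuous time at rate $n$. A query is stored if it is flagged or lies in the span of the memory. Each stored example expires independently at rate one.

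**Theorem 4 (An exact identity).** *In the streaming version, let $P$ have finite support spanning $\mathbb R^d$, and let $\delta\in(0,1)$. The stationary mean deferral rate $D(n)$ satisfies*

$$\int_0^\infty D(n)\,dn=\frac{d\log(1/\delta)}{1-\delta},\qquad\text{and hence}\qquad D(n)\le\frac{d\log(1/\delta)}{(1-\delta)\,n}.$$

Full exposure gives area $d$. In this averaged sense, a 5% floor is worth about 32% of the traffic. The stationary memory is a random-cluster measure (Fortuin & Kasteleyn, 1972) with parameter $1/\delta$, and the identity parallels the area theorem of coding theory (Ashikhmin et al., 2004). Appendix D proves both theorems.

## 7 IMPLICATIONS AND SCOPE

**Measure the dose together with its timing.** Two schedules with the same average floor can differ by a power of $\delta$ in retained error. They can also differ polynomially in recovery time.

**Evaluate retention and recovery separately.** The long-run rate depends on $(r,\epsilon)$, while the recovery time also depends on $g$. A floor that maintains a practiced skill may take very long to restore a lost one.

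**Scope.** We assume correct labels, realizability, stationary traffic and refitting from a window. The lower bounds concern the worst consistent student and the router (1), and a more permissive router may do better. Schedules vary the floor over time but do not target particular queries. The constants in Theorems 1–3 are not optimized and may be large. We make no claim about gradient interference in language models.

## 8 CONCLUSION

For realizable learners refit on a window, the value of an exposure floor is set by how examples determine one another's labels. In the worst case this yields a discrete hierarchy of rates, which optimal scheduling reduces to three. Extending the classification to noisy labels remains open.

## A PROOF OF THE UPPER BOUNDS IN THEOREM 1

### A.1 Reduction to one error region

Note that $K\ge\log2$ in all cases.

**Proposition 5 (Survival).** *There are $C,\beta>0$ such that, for every rate $n>0$, every $P$ and every error region $E$ with $nP(E)\ge CK$, we have $\Pr[M_T\cap E\ne\emptyset]\ge\beta$.*

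**Proof of the upper bounds from Proposition 5.** Color all queries, including the initial ones, independently and uniformly with $m$ colors. Run (1) separately on each color. The final memories $M^1,\dots,M^m$ are independent and identically distributed, and monotonicity places their union $M$ inside $M_T$. Each meets any fixed error region of mass at least $a_m=CKm/n$ with probability at least $\beta$.

*Finite star number.* A minimal subset of $M$ with the same closure is a star. So some $s$ of the copies together have the same closure as $M$, and therefore miss the same error regions. Fix $s$ copies. If they miss an error region of mass above $a_m$, choose one as a function of those copies. All other copies miss it with probability at most $(1-\beta)^{m-s}$. Hence, for every $m\ge s$,

$$\Pr[\mathrm{err}(M_T)>a_m]\le\binom ms(1-\beta)^{m-s}.$$

Summing over $m$ gives $\mathbb E\,\mathrm{err}(M_T)\le CK/n$.

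Next, $\mathrm{def}(S)\le s(s+1)\,\mathrm{err}(S)$ for every $S$. To see this, assign to each $x\notin\mathrm{cl}(S)$ an error region $E(x)\ni x$ that misses $S$. Draw $s+1$ independent points from $P$ conditioned outside $\mathrm{cl}(S)$. They do not form a star of size $s+1$, so $x_j\in E(x_i)$ for some $i\ne j$. A union bound gives $1\le s(s+1)\,\mathrm{err}(S)/\mathrm{def}(S)$.

*VC dimension $v$.* Take $\beta m\ge8$ and add $m$ independent ghost copies. If $M$ misses a region of mass above $a_m$, then by Chebyshev's inequality at least $\beta m/2$ ghosts meet that region with conditional probability at least $1/2$. Now swap each copy with its ghost by a fair coin. For a fixed region, the probability that no original and at least $\beta m/2$ ghosts meet it is at most $2^{-\beta m/2}$.

The total number $N$ of points is dominated by a Poisson($2Wn$) variable, and error regions have at most $(1+N)^v$ traces on them. Thus $\Pr[\mathrm{err}(M_T)>a_m]\le Cn^v2^{-\beta m/2}$. Taking $m=\lceil C\log(2n)\rceil$ makes this at most $1/n$. □

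### A.2 Erosion

It remains to prove Proposition 5. Put $\nu=nP(E)$ and $\pi=P(\cdot\mid E)$. If $\delta\nu\ge1$, round $T$ has a flagged query in $E$ with probability at least $1-1/e$. This covers $r=\infty$, so assume that $r<\infty$ and $\delta\nu<1$.

By monotonicity we may delete all queries outside $E$ and take $W=1$. Let $Z_t$ and $Y_t$ be the flagged and unflagged queries. They are independent Poisson processes with intensities $\delta\nu\pi$ and $(1-\delta)\nu\pi$. The kept region $A_t=\mathrm{cl}(S_t)$ evolves in two steps:

$$A'_t=\mathrm{cl}(Y_t\cap A_{t-1}),\qquad A_t=\mathrm{cl}(A'_t\cup Z_t).$$

Call the process *alive* at time $t$ if $\pi(A_t)>0$. This implies $S_t\cap E\ne\emptyset$.

**Lemma 6 (Erosion).** *Let $Y$ be Poisson with intensity $\kappa\pi$, let $A$ be any set, and put $D=\pi(A\setminus\mathrm{cl}(Y\cap A))$. Then $\mathbb Ee^{c\kappa D}\le C$.*

*Proof.* Let $s_0$ bound the sizes of stars inside error regions. Split $Y\cap A$ into $m\ge s_0$ independent colors. Some $s_0$ colors have the same closure as the whole. If a fixed set of $s_0$ colors leaves mass at least $m/\kappa$ of $A$ uncovered, each other color avoids the uncovered part with probability at most $1/e$. So $\Pr[\kappa D\ge m]\le\binom m{s_0}e^{-(m-s_0)}$. □

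Write $D_t=\pi(A_{t-1}\setminus A'_t)$. By Lemma 6 and convexity in $\lambda$, conditionally on the rounds before $t$,

$$\mathbb ED_t\le C_1/\nu,\qquad \mathbb Ee^{\lambda D_t}\le1+C_1\lambda/\nu\quad\text{for }0\le\lambda\le c_1\nu. \tag{2}$$

### A.3 Traps

A set $B$ is a *$j$-trap* with parameters $\eta,\gamma>0$ if $\pi(B)>3\eta$ and every closed set $A$ with $\eta\le\pi(B\setminus A)\le3\eta$ satisfies

$$\mathbb E_F\,\pi\big((B\setminus A)\cap\mathrm{cl}(A\cup F)\big)\ge\gamma. \tag{3}$$

Here $F$ consists of $j$ independent draws from $\pi$. In a trap, $j$ random examples can repair part of any moderate loss. For $j=0$, the condition says that no such $A$ exists. Let $\sigma_j=\mathbb E_F\,\pi(\mathrm{cl}(F))$.

**Lemma 7 (A trap or a ladder).** *Fix $b\in(0,1]$, $j\ge0$ and $N\ge j+2$. Put $\eta=b/(4N)$ and $\gamma=\frac13(\eta/N)^{j+2}$. If some set of mass at least $b$ contains no $j$-trap, then $E$ contains a $(j+1)$-ladder of length $N$. If also $\sigma_{j+1}\le\gamma$, the ladder can be chosen $(j+2)$-independent.*

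*Proof.* Call the set $B_0$. For $i=1,\dots,N$, suppose that $B_{i-1}\subseteq B_0$ has been built with mass at least $b-3(i-1)\eta>3\eta$. It is not a trap, so some closed set $G_i$ with $\eta\le\pi(B_{i-1}\setminus G_i)\le3\eta$ violates (3). Put $B_i=B_{i-1}\cap G_i$.

Draw $y_i$ from $\pi$ conditioned on $B_{i-1}\setminus G_i$, independently over $i$. Each has density at most $1/\eta$ with respect to $\pi$. For each $i$ and each set $F$ of $j$ other terms,

$$\Pr[y_i\in\mathrm{cl}(G_i\cup F)]\le\gamma\eta^{-j-1}.$$

There are at most $N^{j+1}$ such events, so with probability at least $2/3$ none occurs. Since $y_{i+1},\dots,y_N\in G_i$, the reversed sequence $y_N,\dots,y_1$ is then a $(j+1)$-ladder. If $\sigma_{j+1}\le\gamma$, it fails to be $(j+2)$-independent with probability at most $N^{j+2}\gamma\eta^{-j-2}=1/3$. □

**Lemma 8 (Persistence).**

*(a) If $\pi(A_0)\ge b$, the process is alive at any given time $t\le b\nu/(2C_1)$ with probability at least $1/2$.*

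*(b) Suppose that $A_0$ contains a $j$-trap and that $\ell=\delta^j\nu^{j+1}\ge C$. Then the same holds for $t\le\nu e^{c\ell}$. Here $c$ and $C$ also depend on $j,\eta,\gamma$.*

*Part (a), and part (b) with $j=0$ and $\ell=\nu$, also hold with floor zero.*

*Proof.* Part (a) follows from $\pi(A_t)\ge b-\sum_{u\le t}D_u$, Eq. (2) and Markov's inequality.

For (b), let $B$ be the trap. Put $z_0=0$ and $z_t=\pi(B\setminus A'_t)$. Then $z_{t+1}\le z_t-\Gamma_t+D_{t+1}$, where $\Gamma_0=0$ and $\Gamma_t=\pi((B\setminus A'_t)\cap A_t)$. Condition on everything up to $A'_t$, which leaves $Z_t$ and $Y_{t+1}$ fresh.

Suppose that $z_t\in[\eta,3\eta]$, which is impossible when $j=0$. There are exactly $j$ flagged queries with probability at least $(\delta\nu)^j/(e\,j!)$. In that case, (3) gives $\Gamma_t\ge\gamma/2$ with probability at least $\gamma/2$. So $\Pr[\Gamma_t\ge\gamma/2]\ge c_2\ell/\nu$, where $c_2=\gamma/(2e\,j!)$.

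Put $\lambda=\ell\min\{c_1,c_2/(2C_1)\}$ and $V_t=e^{\lambda z_t}$. Since $\ell\le\nu$, Eq. (2) applies. Since $\ell$ is large, $\lambda\gamma\ge2$. For $z_t\in[\eta,3\eta]$ we obtain

$$\mathbb EV_{t+1}\le V_t\Big(1-\frac{c_2\ell}{2\nu}\Big)\Big(1+\frac{C_1\lambda}\nu\Big)\le V_t .$$

For $z_t<\eta$ we have $\mathbb EV_{t+1}\le V_t+e^{\lambda\eta}C_1\lambda/\nu$. Stop at the first time $\tau$ with $z_\tau>3\eta$. For $t\le\nu e^{\lambda\eta}$ and large $\ell$,

$$\Pr[\tau\le t]\le e^{-3\lambda\eta}\big(1+te^{\lambda\eta}C_1\lambda/\nu\big)\le e^{-3\lambda\eta}+C_1\lambda e^{-\lambda\eta}\le\tfrac12 .$$

On the event $\tau>t$ the process is alive, because $\pi(B)>3\eta$. □

### A.4 Proof of Proposition 5

Fix $N\ge g+2$ so large that no sequence of length $N$ in an error region is an $(r+1)$-ladder or is $(g+1)$-independent. If $\epsilon=0$, require also that none is an $(r+1)$-independent $r$-ladder. By Lemma 7, for each fixed $b$, every set of mass at least $b$ contains an $r$-trap.

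A sample of $N$ draws from $\pi$ is never $(g+1)$-independent, so a union bound gives $\sigma_g\ge N^{-g-1}$. Put $b=N^{-g-1}/2$, and call round $u$ a *seed* if $\pi(\mathrm{cl}(Z_u))\ge b$. Whenever $\sigma_j\ge2b$, the closure of $j$ draws has mass at least $b$ with probability at least $b$. So rounds are independently seeds with probability $q\ge c(\delta\nu)^g$.

Say that $L\ge1$ is a *lifetime* if, from any state of mass at least $b$, the process is alive at each given time up to $L$ with probability at least $1/2$. Restarting at the first seed among the last $\min\{T,\lfloor L\rfloor\}$ rounds gives

$$\Pr[\text{alive at }T]\ge c\min\{1,\ qT,\ qL\}. \tag{4}$$

We claim that if $\nu\ge C\Lambda$, then, possibly after decreasing the constant $b$, there is a lifetime with $qL\ge c$. Note that $\nu\ge1$, so $q\ge c\delta^g$.

- *Case $\epsilon=1$.* Use an $r$-trap. Here $\ell=\delta^r\nu^{r+1}\ge C\log(1/\delta)$, so Lemma 8(b) gives $L\ge\delta^{-g}$.
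- *Case $\epsilon=0$ and $\sigma_r\le\gamma$*, where $r\ge1$ and $\gamma$ comes from Lemma 7 with $j=r-1$. By that lemma, every set of mass at least $b$ contains an $(r-1)$-trap. Now $\ell=\delta^{r-1}\nu^r\ge C\delta^{-1/(r+1)}$, and again $L\ge\delta^{-g}$.
- *Case $\epsilon=0$ and $\sigma_r>\gamma$.* Replace $b$ by $\gamma/2$. Then $q\ge c(\delta\nu)^r$, and Lemma 8(a) gives $L=c\nu$. So $qL\ge c\delta^r\nu^{r+1}\ge c$.

For a novice, $\nu\ge CK_{\rm nov}$ also gives $qT\ge c$, and (4) finishes the proof.

For a practiced student, Lemma 6 gives $\pi(A_0)\ge1/2$ with probability at least $1/2$. We consider the three terms of $K_{\rm prac}$ in turn.

- If $\nu\ge C\Lambda$, use the lifetime of $A_0$ when $T\le L$, and use (4) when $T>L$.
- If $\nu\ge CT$, use Lemma 8(a).
- If $\nu\ge Ck\log^{1/(r+1)}(2+T/k)$, use an $r$-trap. Then $\nu\ge k$ and $\ell\ge C\log(2+T/k)$, so $\nu e^{c\ell}\ge T$. □

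## B PROOF OF THE LOWER BOUND IN THEOREM 1

Given $x_1,\dots,x_N$ in an error region $E$, let each term receive $\nu/N$ queries per round on average. Put all remaining traffic on the neutral point. It suffices to show that $\Pr[M_T\cap E=\emptyset]\ge c$ for some $\nu\ge cK$, since on that event $\mathrm{err}(M_T)\ge\nu/n$. If this $\nu$ exceeds $n$, replace it by $n$ and use monotonicity.

The choice $\nu=1$ always works, because the last window has no query in $E$ with probability $e^{-W}$. So we may assume $\nu\ge1$ below.

Where a 0-ladder or a 1-independent sequence is called for, we use a single point. All other sequences have distinct terms. For those, we take $N\ge\nu$ so large that, with probability at least $0.99$, no term is queried twice during the finitely many rounds considered. The implications below are asserted on that event.

A window is *$j$-quiet* if it has fewer than $j$ flagged queries in $E$. This fails with probability at most $(W\delta\nu)^j$. A memory is *dormant* if all its examples in $E$ were flagged. Two facts follow from the definitions:

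- On a $j$-independent sequence, a dormant memory with a $j$-quiet window admits no unflagged query in $E$, and so stays dormant for the next round.
- A dormant memory with a 1-quiet window misses $E$.

**Lemma 9 (Collapse).** *On an $r$-ladder with $r<\infty$, let $\nu\ge1$, $W\delta\nu\le1/2$ and $\ell=\delta^r\nu^{r+1}$. There is $L\le C\nu$ with the following property. Every period of $L$ rounds has an event of probability at least $\frac12e^{-C_2\ell}$, determined within the period, that leaves the memory dormant whatever its initial state.*

*Proof.* For $r=0$, take $L=W$ and the event that no query falls in $E$.

For $r\ge1$, divide the period into $J$ blocks of $W$ rounds. Put $f_0=N$. Let $f_i$ be the largest index at most $f_{i-1}$ of an unflagged query in block $i$, or zero if there is none.

Suppose that all windows inside the period are $r$-quiet. We show that every unflagged query of $E$ handled in block $i$ has index at most $f_i$. This is immediate for $i=1$. In a later block, by induction over rounds, the memory in $E$ consists of terms with index at most $f_{i-1}$ and fewer than $r$ flagged terms. The ladder property excludes every new unflagged query of larger index. So $f_J=0$ makes the final memory dormant.

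The top $\lceil N/\nu\rceil$ indices up to $f_{i-1}$ receive at most $2W$ queries per block on average. So in each block, with conditional probability at least $e^{-2W}$, the index $f$ drops by at least $N/\nu$ or reaches zero. By Markov's inequality, $J=\lceil2e^{2W}\lceil\nu\rceil\rceil$ gives $\Pr[f_J=0]\ge1/2$.

Quietness depends only on the flagged queries, which are independent of $f_J$. Decreasing events of independent variables are positively correlated (Harris's inequality). So all windows are $r$-quiet with probability at least $(1-(W\delta\nu)^r)^{JW}\ge e^{-C_2\ell}$. □

**Practiced start, finite $r$.** First take $\nu=c\min\{k,T\}$ with $c$ small. The last $L\le T$ rounds collapse with probability at least $0.4$, and the last window is 1-quiet with probability at least $0.9$. So this $\nu$ works.

Put $\ell_*=\min\{\log(1/\delta),\log(2+T/k)\}$. If $\epsilon=0$, or if $\ell_*$ is below a constant, then $K_{\rm prac}\le C\min\{k,T\}$ and we are done.

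Otherwise use an $(r+1)$-independent $r$-ladder. Choose $\ell=c_3\ell_*$, with $c_3\le1$ and $C_2c_3\le1/(2r+2)$, and put $\nu=k\ell^{1/(r+1)}\ge cK_{\rm prac}$. Then

$$\delta\nu=(\delta\ell)^{1/(r+1)}\le(\ell_*e^{-\ell_*})^{1/(r+1)}.$$

Consider the last $m=\lceil6e^{C_2\ell}\rceil$ periods. They fit in the horizon, because for large $\ell_*$,

$$mL\le Ck\ell_*e^{\ell_*/2}\le k(e^{\ell_*}-2)\le T.$$

Some period collapses with probability at least $1-e^{-3}$. The probability that some window in these periods is not $(r+1)$-quiet, or that the last window is not 1-quiet, is at most

$$mL(W\delta\nu)^{r+1}+W\delta\nu\le C\ell e^{C_2\ell}\,\delta\nu .$$

This tends to zero as $\ell_*$ grows. So with probability at least $1/2$, the memory becomes dormant, stays dormant, and misses $E$ at time $T$.

**Novice start, finite $r$.** A novice's memory is dominated by that of a practiced student started arbitrarily earlier. Hence $\nu=c\Lambda$ works.

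Next take $\nu=c\delta^{-1}T^{-1/g}$ on a $g$-independent sequence. The memory starts dormant. Except with probability at most $(Wc)^g+Wc$, all windows up to time $T$ are $g$-quiet and the last is 1-quiet. The larger of these two choices of $\nu$ is at least $cK_{\rm nov}/2$.

**The case $r=\infty$.** Use a large star in $E$. Without repeated queries, no unflagged query in $E$ is admitted, so $M_T$ is dormant for $T\ge W$. Take $\nu=c/\delta$. □

## C PROOF OF THEOREM 2

**(a)** The reduction in Appendix A.1 applies to any deterministic schedule. It therefore suffices to prove survival when $\nu\ge C\Lambda^*$. For $r=\infty$ we have $\delta\nu\ge1$, and the flagged queries suffice.

For finite $r$, the most recent pulse has flagged intensity at least $C\log2$ in $E$. By Lemma 6, the closure of its flagged queries has $\pi$-mass at least $1/2$ with probability at least $1/2$. If $r\ge1$, Lemma 8(a) with floor zero gives a lifetime $c\nu\ge\lceil\delta^{-1/2}\rceil$. If $r=0$, Lemmas 7 and 8(b) give a lifetime $\nu e^{c\nu}\ge\lceil1/\delta\rceil$. Either one lasts until the next pulse.

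**(b)** Use the distributions of Appendix B with $\nu=\min\{n,c\Lambda^*\}$. In each case there are a length $L$ and an event of probability at least $0.4$, determined by the query locations in the last $L$ rounds. On this event, the memory misses $E$ unless some query in $E$ was flagged during those rounds.

- For $r=0$, use a single point and $L=W\lceil e^{W\nu}\rceil$. The event is that some block has no query in $E$.
- For $1\le r<\infty$, use a 1-ladder and $L\le C(1+\nu)$. The event is that no term repeats and $f_J=0$, where $f$ from Lemma 9 is now computed from all queries. The bound $\Pr[f_J=0]\ge1/2$ holds for every $\nu>0$.
- For $r=\infty$, use a star and $L=2W$. The event is that no term repeats.

Round $u$ has $\nu\,\mathbb E\delta_u$ flagged queries in $E$ on average. So for $t\ge L$,

$$\Pr[M_t\cap E=\emptyset]\ge0.4-\nu\sum_{u=t-L+1}^t\mathbb E\delta_u .$$

The long-run average of the right side is at least $0.4-\nu L\delta$. In each case $\nu L\delta\le0.2$ when $c$ is small. □

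## D PROOFS FOR SECTION 6

### D.1 Coordinates for halfspaces

Let the target normal be $e_1$, and map $x$ to $z=(x_2,\dots,x_d)/x_1\in\mathbb R^{d-1}$. The density of $z$ is $\asymp(1+|z|)^{-d}$. The error regions are the sets $\{z:\langle w,(1,z)\rangle\le0\}$, so the closure of a finite set is its convex hull.

Write $\mathbb B(z,R)$ for a closed ball. Let $\rho(A)$ be the largest radius of a ball about the origin inside a hull $A$, or zero if there is none. Some unit vector $u$ satisfies $A\subseteq\{z:\langle u,z\rangle\le\rho(A)\}$. Integrating the density gives

$$\frac c{1+\rho(A)}\le\mathrm{err}(A)\le\mathrm{def}(A)\le\frac C{1+\rho(A)}. \tag{5}$$

Any $W$ consecutive empty rounds reset the process. It therefore converges in total variation to a unique stationary law, and the limits in Theorem 3 exist.

We use the following published bound (Groemer, 1974; Bárány & Larman, 1988). For any convex body in $\mathbb R^{d-1}$, the hull of $N\ge1$ independent uniform points misses an expected fraction at most $C_dN^{-2/d}$ of its volume. By Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/\kappa$, the missed fraction is at most $C_d\kappa^{-2/d}$ when $N$ is Poisson($\kappa$).

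### D.2 Upper bound in Theorem 3

By monotonicity take $W=1$, and work in stationarity. Let $A$ be the current hull, and let $Y$ and $Z$ be the next unflagged and flagged queries. Put $A'=\mathrm{conv}(Y\cap A)$ and $A''=\mathrm{conv}(A'\cup Z)$. Let $U,U',U''$ be $n$ times the deferral rates of these three sets. Then $U\le U'$ and $\mathbb EU''=\mathbb EU$.

**Gain.** We show that

$$\mathbb E[U'-U''\mid A']\ge cU'\min\{1,\delta U'\}. \tag{6}$$

Let $\rho=\rho(A')$, with $u$ as above. If $\rho\ge1$, a flagged point $z$ falls in $\mathbb B(5\rho u,\rho)$ with probability at least $c\min\{1,\delta n/\rho\}$. Then $A''$ contains $\mathbb B(z/2,\rho/2)$, which is disjoint from $A'$ and has mass at least $c/\rho$. Eq. (5) now gives (6).

If $\rho<1$, the ball $\mathbb B(3u,1)$ is disjoint from $A'$. Since $\delta n\ge1$, it lies in $\mathrm{conv}(Z)$ with probability at least $c$. The gain is then at least $cn\ge cU'$.

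**Loss.** We show that

$$\mathbb E[U'-U\mid A]\le C(1+U^{1-2/d}). \tag{7}$$

For $d=2$, only two end intervals are lost, and each contributes at most $1/(1-\delta)$ in expectation. Let $d\ge3$ and $\rho=\rho(A)$.

First consider points with $(1+\sqrt d)(1+|z|)\le\rho$. The $2^{d-1}$ axis-parallel cubes of side $1+|z|$ with a corner at $z$ lie in $A$. Each has unflagged intensity at least $cn/(1+|z|)$, and if all are occupied then $z\in A'$. These points contribute at most

$$C\int_0^\infty n(1+y)^{-2}e^{-cn/(1+y)}\,dy\le C.$$

The other points lie in shells $R/2\le1+|z|<R$, with $R\ge c(1+\rho)$ a power of two. On $A\cap\mathbb B(0,R)$, the process $Y$ contains a homogeneous Poisson process of intensity $cnR^{-d}$ and mean size at most $Cn/R$. On the shell, the query intensity is at most $CnR^{-d}$. By the published bound, the shell contributes at most $C(n/R)^{1-2/d}$. Summing the geometric series and using (5) proves (7).

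**Balance.** The expected gain equals the expected loss. The function $\delta x^2/(1+\delta x)$ is convex and at most $x\min\{1,\delta x\}$. With $\bar U=\mathbb EU'$, Jensen's inequality gives

$$\frac{\delta\bar U^2}{1+\delta\bar U}\le C(1+\bar U^{1-2/d}).$$

If $\bar U\ge1/\delta$, this forces $\bar U\le C$. If $1\le\bar U\le1/\delta$, it forces $\bar U^{1+2/d}\le C/\delta$. In all cases, $\mathbb EU\le\bar U\le C\delta^{-d/(d+2)}$. □

### D.3 Lower bound in Theorem 3

**Lemma 10 (Small caps).** *Let a convex body $G\subset\mathbb R^{d-1}$ contain the origin. Let $\psi$ be its support function, with mean $\bar\psi$ over unit vectors, and let $0<a\le1/4$. For a fraction at least $c$ of unit vectors $u$, we have $\psi(u)\ge\bar\psi/2$, and the cap $\{z\in G:\langle u,z\rangle\ge\psi(u)-a\bar\psi\}$ has volume at most $C\bar\psi^{\,d-1}a^{d/2}$.*

*Proof.* For $z\in G$ we have $\psi(u)\ge\max\{\langle u,z\rangle,0\}$. Averaging over $u$ gives $\max\psi\le C\bar\psi$ on the sphere. Hence $\psi(u)\ge\bar\psi/2$ with probability at least some $c_4>0$.

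For a unit vector $v\perp u$, the width of the cap in direction $v$ is at most

$$\big[\psi(u+\sqrt a\,v)+\psi(u-\sqrt a\,v)-2\psi(u)+2a\bar\psi\big]\big/\sqrt a .$$

Over a uniformly random orthonormal frame, this has mean $[2(\sqrt{1+a}-1)+2a]\bar\psi/\sqrt a\le3\sqrt a\,\bar\psi$. By Markov's inequality, all $d-2$ transverse widths are at most $C\sqrt a\,\bar\psi$, except with probability $c_4/2$. The cap has height at most $a\bar\psi$, which gives the volume bound. □

Put $\nu=c\delta^{-d/(d+2)}$ with $c$ small, and $R=n/\nu\ge1$. Consider the last $J=\lceil C(1+\nu^{2/d})\rceil$ blocks of $W$ rounds, with query sets $Q_1,\dots,Q_J$. The probability of a flagged query outside $\mathbb B(0,R)$ during these blocks is at most $CJ\delta\nu\le0.1$. Define a decreasing sequence by

$$G_0=\mathbb R^{d-1},\qquad G_i=\mathrm{conv}\big(\mathbb B(0,R)\cup(Q_i\cap G_{i-1})\big).$$

If no such flagged query occurs, induction over rounds shows that the queries handled in block $i$ lie in $G_i$. Thus $M_T\subseteq G_J$.

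Let $\bar\psi_i$ be the mean support function of $G_i$. With probability at least $0.9$, we have $Q_1\subseteq\mathbb B(0,C_3n)$. Condition on such a $Q_1$, so that $\bar\psi_i\le\max\{R,C_3n\}$ for all $i\ge1$.

While $\bar\psi_i\ge4R$, apply Lemma 10 with $a=\frac14(\bar\psi_i/(C_3n))^{2/d}$. Each resulting cap has its base hyperplane at distance at least $\bar\psi_i/4\ge R$ from the origin. Its expected number of queries in the next block is at most $Cna^{d/2}/\bar\psi_i\le C$. So it is empty with probability at least $c$, and then the support function in its direction falls by at least $a\bar\psi_i$. Hence the conditional expectation of $\bar\psi_i-\bar\psi_{i+1}$ is at least $ca\bar\psi_i$.

By convexity, $\Phi_i=(n/\bar\psi_i)^{2/d}$ then has conditional drift at least $(2/d)ca\Phi_i$, which is a positive constant. Since $\Phi_i\le\nu^{2/d}$ always, the expected number of blocks before $\bar\psi_i<4R$ is at most $1+C\nu^{2/d}$. By Markov's inequality, $J$ blocks suffice with conditional probability at least $0.9$.

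Altogether, $\rho(\mathrm{conv}\,M_T)\le\bar\psi_J<4R$ with probability at least $0.7$. Eq. (5) gives $\mathbb E\,\mathrm{err}(M_T)\ge c\nu/n$. □

### D.4 Proof of Theorem 4

Regard the memory $M$ as a multiset. A point $x$ enters at rate $nP(x)\,\delta^{\mathrm{rk}(M+x)-\mathrm{rk}(M)}$, and each stored copy leaves at rate one. By detailed balance, the stationary law is that of a Poisson process $Q$ of intensity $nP$, reweighted by $\delta^{\mathrm{rk}(Q)}/\Xi(n)$, where $\Xi(n)=\mathbb E\,\delta^{\mathrm{rk}(Q)}$. Differentiating the Poisson expectation gives

$$\Xi'(n)=\sum_xP(x)\,\mathbb E\big[\delta^{\mathrm{rk}(Q+x)}-\delta^{\mathrm{rk}(Q)}\big]=-(1-\delta)\,D(n)\,\Xi(n).$$

Since $\Xi(0)=1$ and $\Xi(\infty)=\delta^d$, integration proves the identity. Deleting arrivals can only shrink the memory, so $D$ is nonincreasing. Therefore $nD(n)\le\int_0^\infty D$. □

## E VERIFICATION OF TABLE 1

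**Linear functions.** Closure is linear span. Stars and 1-ladders are linearly independent, so $s=d$ and $r=0$. Points in general position give $g=d$.

**Thresholds.** Here $s\le2$. Sequences that approach the target threshold from one side are 1-ladders. Of two points in one error region, the one nearer the threshold determines the other. So $r=g=1$ and $\epsilon=0$.

**Boxes.** For closed axis-parallel boxes in a $d$-dimensional cube, closure is the bounding box, so $s\le2d$. Increasing sequences on the diagonal are 2-independent 1-ladders. By repeated use of the Erdős–Szekeres theorem, every long sequence has three terms that are monotone in each coordinate. The outer two determine the middle one. This excludes long 2-ladders and long 3-independent sequences.

**Thresholds with exceptions.** On $\mathbb N$, take the zero target and error regions $[a,\infty)\setminus F$ with $|F|<j$. A point $x\notin S$ lies in $\mathrm{cl}(S)$ exactly when at least $j$ points of $S$ exceed it. Increasing sequences are $j$-ladders, and the smallest of any $j+1$ points is determined by the rest. So $r=g=s=j$ and $\epsilon=0$.

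Adding the regions $\mathbb N\setminus F$ with $|F|\le j$ adds the requirement $|S|\ge j+1$. Increasing sequences are now also $(j+1)$-independent, and $g=s=j+1$. In any sequence of distinct points, the smallest of $x_2,\dots,x_{j+2}$ is determined by $x_1$ and the other $j$. So $r=j$ and $\epsilon=1$.

**Halfspaces.** In the coordinates of Appendix D.1, points on a circle form arbitrarily large stars inside the error region of $-h^*$. So $r=g=\infty$.
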